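# Private Recommendation by Matrix Factorization: Tight Bounds with Polylogarithmic Dependence on the Number of Items

Claude

*Autonomous unpublished manuscript*

## Abstract

Known guarantees for differentially private matrix factorization require a number of users, and of bits per user, that grows polynomially with the number of items $m$. We show that this cost is necessary for reconstructing the predicted ratings but not for making recommendations. We consider the confidence-weighted objective for implicit feedback, with regularization that limits the rank of its optimum to $k$. Each user must sample an item from her row of the global optimum, in proportion to its squared score. For every rating matrix with bounded rows, our protocol does this under user-level $(\epsilon,\delta)$-privacy with $\tilde O(k^{3/2}/\epsilon)$ users and $\tilde O(k^2)$ bits per user. It uses a constant number of rounds of secure aggregation, and $m$ enters only through logarithms. With uniform weights, one round produces lists of $K$ items from $\tilde O(k\sqrt{k+K}/\epsilon)$ users and a model of $\tilde O(kK)$ bits. At constant accuracy, all four bounds are optimal up to logarithmic factors, even for a trusted server that publishes a private model.

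## 1. Introduction

Matrix factorization (MF) is a standard way to build a recommender. In its federated form, users keep their ratings and their own embeddings, while a server maintains the item embeddings. Secure aggregation (SecAgg) shows the server only sums of user messages, and noise in those sums gives differential privacy (DP).

The expensive object is the item matrix, which has one row for each of the $m$ items. The DPMF-RP framework (Anonymous) aims to remove this dependence. It projects the item gradients to $p$ rows and aggregates them with the Poisson binomial mechanism (PBM). Its projection error bound grows as $m/p$, however, and its experiments use $m/p\le10$. The demonstrated saving is therefore a constant factor. Its authors suggest nonlinear dimension reduction as a next step. This leaves a basic question open: *must the cost of a private MF recommender grow with its catalogue, and if not, what determines it?*

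The answer depends on what the user needs. Reconstructing her whole row of predictions takes $\Omega(m)$ bits and $\Omega(\sqrt m)$ users. A recommender only has to give her a few items from that row. We formalize this by the sampling task of Kerenidis & Prakash (2017) and Tang (2019), and we determine its private complexity.

Our contributions are the following.

- We give a SecAgg protocol that samples from the **global optimum** of the weighted objective used by DPMF-RP. Its costs are polylogarithmic in $m$. It needs no incoherence, spectral gap, random observation pattern or initialization.
- For uniform weights, we give a one-round protocol for lists of $K$ items. The usual model size $mk$ becomes $\tilde O(Kk)$.
- We prove matching lower bounds on users and model size. They show that a single recommendation already requires about $k^{3/2}/\epsilon$ users. They also show that confidence weights raise the necessary model size from about $k$ to about $k^2$.

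*Table 1. Costs at small constant error and constant weight ratio. Theorem 6.1 gives the parameter ranges for the lower bounds.*

| Output of each user | Users | Download (bits) | Upload (bits) | Rounds |
|---|---|---|---|---|
| One item, confidence weights | $\tilde\Theta(k^{3/2}/\epsilon)$ | $\tilde\Theta(k^2)$ | $\tilde O(k^2)$ | $O(1)$ |
| $K$ items, uniform weights | $\tilde\Theta(k\sqrt{k+K}/\epsilon)$ | $\tilde\Theta(kK)$ | $\tilde O(k^2+kK)$ | 1 |
| Whole row, in $\ell_2$ | $\Omega(\sqrt{km}/\epsilon)$ | $\Omega(m)$ | – | any |

## 2. Literature Review

**Differentially private MF.** McSherry & Mironov (2009) publish a noisy item covariance and let users finish the computation locally. Jain et al. (2018) iterate this pattern and prove completion guarantees with about $m^{5/4}$ users. Chien et al. (2021) reduce this to about $m$. These two results treat unobserved ratings as missing and recover the whole matrix, so their task differs from ours. Private principal component analysis also has a polynomial cost in the dimension (Dwork et al., 2014).

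**Communication under SecAgg.** Shin et al. (2018) use random projection for locally private MF, and DPMF-RP brings it to SecAgg. Chen et al. (2022a) show that accurately estimating a general mean through one aggregation takes a number of bits linear in its dimension. Our protocols therefore never estimate a full gradient.

**Recommendation by sampling.** Kerenidis & Prakash (2017), Tang (2019) and Chia et al. (2020) sample from a row of a low-rank approximation in time polylogarithmic in its dimensions. The classical algorithms build on Frieze et al. (2004) and describe the model by raw rows of sampled users, which cannot be published privately. Li et al. (2025) study the privacy provided by the sampling step itself when a trusted party holds the matrix. We know of no earlier user-level private protocol for this task with costs polylogarithmic in $m$.

**Techniques we borrow.** Algorithm 1 uses geometric subsampling (Indyk & Woodruff, 2005), Count-Min (Cormode & Muthukrishnan, 2005) and the Soft-Impute iteration (Mazumder et al., 2010). Algorithm 2 uses precision sampling with exponential variables (Andoni et al., 2011; Jayaram & Woodruff, 2018). Mahabadi et al. (2020) apply linear maps to such sketches after they are formed, and Chia et al. (2020) approximate matrix functions through small Gram matrices. Our lower bounds use fingerprinting (Bun et al., 2014; Steinke & Ullman, 2017) in its Stein-identity form (Cai et al., 2023). One of them embeds distributed Fourier sampling (Montanaro, 2019). The new steps are the control of rare large entries at the optimal privacy cost, the stability of the weighted optimum under private item sampling, and the hard MF instances.

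## 3. Preliminaries

For a matrix $X$, we write $x_i$ for row $i$ and $x^j$ for column $j$, both as column vectors. The operator, Frobenius and nuclear norms are $\|X\|$, $\|X\|_F$ and $\|X\|_*$. The entrywise product is $\circ$.

### 3.1. Federated Matrix Factorization

User $i\in[n]$ holds ratings $r_i\in\mathbb R^m$ with $\|r_i\|\le1$, where unrated items have rating zero. She also holds weights $c_{ij}\in[1/\chi,1]$. Put $C=(c_{ij})$, $C_i=\mathrm{diag}(c_i)$ and $\|X\|_C^2=\sum c_{ij}x_{ij}^2$. The objective of Hu et al. (2008) is

$$\|R-UV^T\|_C^2+\lambda\|U\|_F^2+\mu\|V\|_F^2. \tag{1}$$

After rescaling, DPMF-RP uses (1) with $\chi=1+\kappa$. Uniform weights correspond to $\chi=1$. Define

$$\nu=\sqrt{\lambda\mu},\qquad k=n/\nu^2,$$

and assume $1\le k\le n$. We call $k$ the *effective rank*.

The smallest penalty over all factorizations of $X$ is $2\nu\|X\|_*$ (Srebro et al., 2004). Let $X^*=X^*(R)$ be the unique minimizer of

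$$F(X)=\|R-X\|_C^2+2\nu\|X\|_*.$$

**Lemma 3.1.** *For any $R$, the residual $Y=C\circ(R-X^*)$ satisfies $\|Y\|\le\nu$ and $\langle Y,X^*\rangle=\nu\|X^*\|_*\le\|R\|_F^2/2$. If the rows of $R$ have norm at most one, then also*

$$\operatorname{rank}X^*\le k,\quad \|x_i^*\|\le2\sqrt\chi,\quad \|y^j\|\le\|r^j\|,\quad |x^*_{ij}|\le\|r^j\|/\nu.$$

We assume that the latent dimension in (1) is at least $\operatorname{rank}X^*$, for which $k$ suffices. Every global minimizer then has $UV^T=X^*$.

Let $f(x)=1-\nu/\sqrt x$ and $\bar f(x)=f(x)/x$ for $x>\nu^2$, and let both vanish elsewhere. We apply them to symmetric matrices through their eigenvalues. The map $A\mapsto Af(A^TA)$ is the proximal map of $\nu\|\cdot\|_*$ (Cai et al., 2010), so it is nonexpansive in Frobenius norm. For uniform weights, $X^*=Rf(R^TR)=f(RR^T)R$.

### 3.2. Recommendation by Sampling

For $x\ne0$, let $\mathcal D_x(j)=x_j^2/\|x\|^2$. Let $\mathcal D_0$ be arbitrary.

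**Definition 3.2.** Suppose each user outputs a list of $K$ items. Let $\mathrm{err}_i$ be the smallest expected fraction of differing positions, over all couplings of user $i$'s list with $K$ independent draws from $\mathcal D_{x_i^*}$. The protocol is *$\alpha$-accurate* if, on every input,

$$\frac1n\sum_i\|x_i^*\|\,\mathrm{err}_i\le\alpha.$$

The law of a list includes all randomness of the protocol. For $K=1$, $\mathrm{err}_i$ is total variation distance. For any set of relevant items, the expected precision of the list is within $\mathrm{err}_i$ of that of the ideal sampled list. The factor $\|x_i^*\|$ discounts users for whom the optimum predicts almost nothing. It matches the inequality

$$\|x\|\,\mathrm{TV}(\mathcal D_x,\mathcal D_y)\le\|x-y\|. \tag{2}$$

### 3.3. Differential Privacy

Two inputs are neighbors if they differ in one user's entire record $(r_i,c_i)$. A mechanism is $(\epsilon,\delta)$-DP if its output laws on neighbors satisfy $P(S)\le e^\epsilon P'(S)+\delta$ for all events $S$. We say that it has *budget $\rho$* if their Rényi divergence of each order $a>1$ is at most $a\rho$. Budgets add under adaptive composition, and budget $\rho$ implies $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-DP (Mironov, 2017).

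**Definition 3.3** (Billboard protocol; Hsu et al., 2014)**.** A server sends each user a message of at most $b$ bits, her *download*. The messages and the public randomness are together $(\epsilon,\delta)$-DP. Each user computes her list from her message, the public randomness, her own record and fresh coins.

Public randomness is free in both our upper and lower bounds. We assume $\epsilon,\alpha\le1$ and $\delta\le1/2$. The notation $\tilde O$ hides factors polynomial in $\chi/\alpha$ and $\log(mn/\delta)$.

The algorithms use a small parameter $\eta$, polynomial in $\alpha/\chi$, and we put $\Lambda=\ln(2mn/\eta)$. "With high probability" (w.h.p.) means with failure probability $e^{-c\Lambda}$, for as large a constant $c$ as needed. All union bounds range over $e^{O(\Lambda)}$ events.

### 3.4. Sparse Random Projection

A CountSketch $H$ of width $w$ stacks $O(\Lambda)$ independent sparse projections. Each one hashes the $m$ coordinates into $w$ buckets with random signs. The decoder $\mathrm{Dec}$ estimates a coordinate by the median of its signed buckets (Charikar et al., 2002). For fixed $v$, w.h.p. and for every perturbation $e$,

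$$\|\mathrm{Dec}(Hv+e)-v\|_\infty\le2\|v\|/\sqrt w+\|e\|_\infty. \tag{3}$$

Hoeffding's inequality in each bucket also gives $\|Hv\|^2=O(\Lambda^2)\|v\|^2$ w.h.p.

### 3.5. The Poisson Binomial Mechanism and Secure Aggregation

We treat SecAgg (Bonawitz et al., 2017) as an ideal modular sum. In scalar PBM, a user holding $x\in[-\Delta,\Delta]$ submits a draw from $\mathrm{Binom}(q,\frac12+\theta x/\Delta)$, where $\theta\le1/4$. The sum of $n$ submissions has budget $O(q\theta^2/n)$ (Chen et al., 2022b, Corollary 3.2). By Hoeffding's lemma, the unbiased estimate of $\sum_i x_i$ has sub-Gaussian error with variance proxy $n\Delta^2/(4q\theta^2)$.

For vectors in $\mathbb R^p$, take $q\theta^2=\Theta(n\rho/p)$ with $q\le n$. This gives two primitives, each with budget $\rho\le1$ and $O(p\log n)$ bits per user.

- $\mathrm{Sum}_\infty$ applies PBM to each coordinate of vectors in $[-\Delta,\Delta]^p$. The errors are independent, with variance proxy $O(\Delta^2p/\rho)$.
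- $\mathrm{Sum}_2$, for a public norm bound $\Delta$, applies a public randomized Hadamard rotation. It clips coordinates at $O(\Delta\sqrt{\Lambda/p})$, calls $\mathrm{Sum}_\infty$ and rotates back. If all inputs have norm at most $\Delta$, then w.h.p. nothing is clipped. Given such inputs and such a rotation, the error is sub-Gaussian in every direction, with variance proxy $O(\Delta^2\Lambda/\rho)$.

Clipping makes $\mathrm{Sum}_2$ private even when the norm bound fails. We always symmetrize estimates of symmetric matrices.

## 4. Proposed Method

### 4.1. Weighted Factorization on a Private Sample of Items

The first protocol replaces the catalogue with $\tilde O(k)$ randomly chosen, rescaled items. Keeping only the most popular items would not work, because every single item may carry a negligible share of the predictions. We instead sample according to a truncated popularity,

$$\phi_j(\ell)=\frac1n\sum_i\min\{2^\ell r_{ij}^2,1\},$$

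which one user can change by at most $1/n$. Set

$$\tau=\frac{\eta^4}{k\Lambda},\quad L=\Big\lceil\log_2\frac m\tau\Big\rceil,\quad w=\Big\lceil\frac{16(L+1)}{\eta\tau}\Big\rceil,\quad T=\Big\lceil\chi\ln\frac1\eta\Big\rceil.$$

**Algorithm 1: Private item sampling**

1. Draw public independent levels $L_j\in\{0,\dots,L\}$ with $\Pr[L_j\ge\ell]=2^{-\ell}$. Draw $t=\lceil2\Lambda\rceil$ public random hash functions $[m]\to[w]$.
2. For each bucket of each hash function, user $i$ submits $\min\{1,\sum_{j\in\text{bucket}}2^{L_j}r_{ij}^2\}$ to $\mathrm{Sum}_\infty$. An item is a *candidate* if all its $t$ buckets have estimates at least $n\tau/2$. Keep at most $w$ candidates.
3. For every candidate $j$ and every $0\le\ell\le L$, obtain an estimate $\hat\phi_j(\ell)$ from $\mathrm{Sum}_\infty$, calibrated for $w(L+1)$ coordinates. Let $\ell_j$ be the least $\ell$ with $\hat\phi_j(\ell)\ge2\tau$, or $\infty$ if there is none. Publish $J=\{j:\ell_j\le L_j\}$ and the levels $\ell_j$.
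4. User $i$ sets $\tilde r_{ij}=2^{\ell_j/2}r_{ij}$ if $j\in J$ and this number lies in $[-1,1]$. Her other entries are zero. She starts from $x_i=0$.
5. Repeat $T$ times, on the coordinates in $J$:
   - User $i$ computes $a_i=x_i+C_i(\tilde r_i-x_i)$.
   - The server publishes the $\mathrm{Sum}_2$ estimate $G$ of $\sum_i a_ia_i^T$, with norm bound $O(\chi^2\Lambda)$.
   - User $i$ sets $x_i=f(G)a_i$.
6. User $i$ calls her final vector $\hat x_i$ and outputs a draw from $\mathcal D_{\hat x_i}$.

### 4.2. Recommendation Lists in One Round

For uniform weights, the second protocol combines a Rademacher projection with a clipped, heavy-tailed one. If the $\xi_j$ are independent standard exponentials, then $\arg\max_j|x_j|/\sqrt{\xi_j}$ has law $\mathcal D_x$. A small sketch can locate this maximum. The rescaled ratings have unbounded sensitivity, but we show that clipping them at about $\sqrt k$ barely changes the output.

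**Algorithm 2: Private list sampling**

1. Put $d=\lceil k\Lambda/\eta^5\rceil$ and $w=\lceil\Lambda/\eta^2\rceil$. Draw a public uniform $S\in\{\pm d^{-1/2}\}^{m\times d}$. For each $s\in[K]$, draw public exponentials $\xi_s\in\mathbb R^m$ and a CountSketch $H_s$ of width $w$. Draw also $H_0$, of width $Kw$.
2. User $i$ computes $a_i=S^Tr_i$ and $z_{i0}=r_i$. For $s\in[K]$, she obtains $z_{is}$ by clipping each entry of $r_i/\sqrt{\xi_s}$ to $[-\sqrt k/\eta,\sqrt k/\eta]$.
3. Three parallel calls to $\mathrm{Sum}_2$ return:
   - $G\approx\sum_i a_ia_i^T$, with norm bound $4$;
   - $G_0\approx\sum_iH_0z_{i0}a_i^T$, with norm bound $O(\Lambda)$;
   - $(G_s)_{s\in[K]}\approx(\sum_iH_sz_{is}a_i^T)_{s\in[K]}$, with norm bound $\tilde O(\sqrt{k+K})$.
4. The server publishes $B_s=G_s\bar f(G)$ for $0\le s\le K$.
5. Entry $s\in[K]$ of user $i$'s list is $\arg\max_j|\mathrm{Dec}(B_sa_i)_j|$. She also obtains the score vector $\mathrm{Dec}(B_0a_i)$.

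### 4.3. Security and Privacy Analysis

**Theorem 4.1.** *Divide the budget $\epsilon^2/(16\ln(1/\delta))$ equally among the aggregation calls. Then the server's whole view in either algorithm is $(\epsilon,\delta)$-DP, for every value of the public randomness.*

*Proof.* Given the public randomness and earlier aggregates, each submission depends on one user's record and fresh coins. Each call therefore meets its budget. Composition and the conversion in Section 3.3 finish the proof. ∎

Both algorithms are thus billboard protocols that need no trusted curator.

### 4.4. Communication and Computation Analysis

Algorithm 1 has $T+2=O(\chi\log(2\chi/\alpha))$ rounds. The first two aggregate $\tilde O(k)$ coordinates, and each later round aggregates $O(w^2)=\tilde O(k^2)$. The server can forward the integer sums, so upload and download are both $\tilde O(k^2)$ bits.

Algorithm 2 uploads $\tilde O(k^2+kK)$ bits. Its published matrices have $\tilde O(kK)$ entries of polynomial magnitude. Rounding each to $\tilde O(1)$ bits changes $B_sa_i$ by an arbitrarily small inverse polynomial, which (3) absorbs. Its download is therefore $\tilde O(kK)$ bits.

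These counts omit SecAgg key setup, which does not depend on $m$. All computations take polynomial time. Decoding a sketch still scans the catalogue.

## 5. Utility Analysis

### 5.1. Stability of the Optimum

The first lemma says that a matrix which nearly satisfies the optimality conditions is close to $X^*$. The second controls a noisy thresholding step without any spectral gap. Appendix A proves both.

**Lemma 5.1.** *For any $R$ and $X$, with $Y=C\circ(R-X)$,*

$$\|X^*(R)-X\|_C^2\le\big(\|Y\|/\nu-1\big)_+\|R\|_F^2+2\big(\nu\|X\|_*-\langle Y,X\rangle\big).$$

**Lemma 5.2.** *For any matrix $A$ and symmetric $G$,*

$$\|Af(G)-Af(A^TA)\|_F\le\|G-A^TA\|_F/(2\nu).$$

### 5.2. Accuracy of the Recommendations

**Theorem 5.3.** *There is $n_0=\tilde O(k^{3/2}/\epsilon)$ such that, for $n\ge n_0$, Algorithm 1 is $\alpha$-accurate with $K=1$. Moreover, with probability at least $1-\alpha$,*

$$\frac1n\sum_i\|\hat x_i-x_i^*\|_\infty\le\alpha.$$

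The proof is in Appendix B. The large entries dropped in step 4 may contain most of the energy of $R$. They are rare in each column, however, so they have small operator norm and barely move the optimum. Once they are removed, item sampling nearly preserves the optimality conditions, whatever the weights are.

**Theorem 5.4.** *Let $\chi=1$. There is $n_0=\tilde O(k\sqrt{k+K}/\epsilon)$ such that, for $n\ge n_0$, Algorithm 2 is $\alpha$-accurate. Moreover, if $K\le m$ and $I_i$ indexes the $K$ largest entries of user $i$'s score vector, then with probability at least $1-\alpha$,*

$$\frac1n\sum_i\Big(\max_{|I|=K}\sum_{j\in I}x_{ij}^*-\sum_{j\in I_i}x_{ij}^*\Big)\le\alpha\sqrt K.$$

The proof is in Appendix C. The second assertion of each theorem concerns ordinary ranking by score. It is informative when the best items carry a noticeable share of a row's norm. The sampling guarantee also covers rows that are spread over many items.

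*Remark 5.5.* We have $X^*\neq0$ exactly when $\|C\circ R\|^2>n/k$. The results are therefore useful when the leading directions of the data each carry about a $1/k$ share of its energy, or more. If each user rates only $s$ uniformly scattered items, a nonzero optimum generally needs $k$ of order at least $\min\{n,m/s\}$.

## 6. Lower Bounds

The next theorem allows the server to see all records and to use unlimited computation.

**Theorem 6.1.** *For every $\chi\ge1$ there are constants $\alpha_0,c_0,C_0>0$ with the following property. Let $k\ge C_0$, $n\ge C_0k$, $m\ge k$, $\epsilon\le1/2$ and $\delta\le n^{-2}$. Every $\alpha_0$-accurate billboard protocol with list length $K\ge1$ and download $b$ satisfies:*

1. *$n\ge c_0k^{3/2}/(\epsilon\log k)$.*
2. *If $\chi>1$, then $b\ge c_0k^2/\log^2k$.*
3. *If $m\ge C_0kK$, then $b\ge c_0kK$. If also $K\ge k$, then $n\ge c_0k\sqrt K/\epsilon$.*

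Parts 1 and 3 together give $n=\Omega(k\sqrt{k+K}/(\epsilon\log k))$. Some lower limit on $n/k$ is needed: as $n/k\to0$ the penalty vanishes, and users can sample from their own ratings. If all users take part in every SecAgg call, the sums form a billboard no longer than one upload. The bounds on $b$ then apply to uploads too.

Appendix D gives the proof, which uses signed ratings. In each hard instance, an accurate recommendation must correlate with hidden Gaussian vectors. Privacy prevents the server from tailoring its message to the user, so one message must serve most records she might hold.

**Corollary 6.2.** *Under the same parameter conditions, let $m\ge4C_0k^2$. Suppose a billboard lets users compute vectors with $\mathbb E\frac1n\sum_i\|\hat x_i-x_i^*\|\le\alpha_0$ on every input. Then $b=\Omega(m)$ and $n=\Omega(\sqrt{km}/\epsilon)$.*

*Proof.* By (2), independent draws from $\mathcal D_{\hat x_i}$ give $\alpha_0$-accurate lists of any length. Apply part 3 with $K=\lfloor m/(C_0k)\rfloor$. ∎

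## 7. Conclusion and Future Work

Up to logarithms, the users and communication needed for private MF recommendation depend on the effective rank and the list length, and not on the catalogue. In the two settings we characterize, SecAgg achieves the same number of users and the same model size as a trusted billboard server.

Three questions remain. First, we have not optimized the powers of $1/\alpha$, $\chi$ or the logarithms, and we make no claim of practical performance. Second, for weighted lists, repeating Algorithm 1 gives $\tilde O(k^{3/2}\sqrt K/\epsilon)$ users and $\tilde O(k^2K)$ bits, which our lower bounds do not match for large $K$. Third, our analysis does not cover a latent dimension smaller than $\operatorname{rank}X^*$.

## References

Andoni, A., Krauthgamer, R., and Onak, K. Streaming algorithms via precision sampling. *FOCS*, 2011.

Anonymous. Differentially private matrix factorization with secure aggregation and random projection. Manuscript.

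Bonawitz, K., et al. Practical secure aggregation for privacy-preserving machine learning. *CCS*, 2017.

Bun, M., Ullman, J., and Vadhan, S. Fingerprinting codes and the price of approximate differential privacy. *STOC*, 2014.

Cai, J.-F., Candès, E., and Shen, Z. A singular value thresholding algorithm for matrix completion. *SIAM J. Optimization*, 2010.

Cai, T. T., Wang, Y., and Zhang, L. Score attack: A lower bound technique for optimal differentially private learning. Preprint, 2023.

Charikar, M., Chen, K., and Farach-Colton, M. Finding frequent items in data streams. *ICALP*, 2002.

Chen, W.-N., Choquette-Choo, C., Kairouz, P., and Suresh, A. T. The fundamental price of secure aggregation in differentially private federated learning. *ICML*, 2022a.

Chen, W.-N., Özgür, A., and Kairouz, P. The Poisson binomial mechanism for secure and private federated learning. arXiv:2207.09916, 2022b.

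Chia, N.-H., et al. Sampling-based sublinear low-rank matrix arithmetic framework for dequantizing quantum machine learning. *STOC*, 2020.

Chien, S., et al. Private alternating least squares: Practical private matrix completion with tighter rates. *ICML*, 2021.

Cormode, G. and Muthukrishnan, S. An improved data stream summary: The count-min sketch and its applications. *J. Algorithms*, 2005.

Dwork, C., Talwar, K., Thakurta, A., and Zhang, L. Analyze Gauss. *STOC*, 2014.

Frieze, A., Kannan, R., and Vempala, S. Fast Monte-Carlo algorithms for finding low-rank approximations. *JACM*, 2004.

Hsu, J., Huang, Z., Roth, A., Roughgarden, T., and Wu, Z. S. Private matchings and allocations. *STOC*, 2014.

Hu, Y., Koren, Y., and Volinsky, C. Collaborative filtering for implicit feedback datasets. *ICDM*, 2008.

Indyk, P. and Woodruff, D. Optimal approximations of the frequency moments of data streams. *STOC*, 2005.

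Jain, P., Thakkar, O., and Thakurta, A. Differentially private matrix completion revisited. *ICML*, 2018.

Jayaram, R. and Woodruff, D. Perfect $L_p$ sampling in a data stream. *FOCS*, 2018.

Kerenidis, I. and Prakash, A. Quantum recommendation systems. *ITCS*, 2017.

Li, C., et al. Differential privacy of quantum and quantum-inspired classical recommendation algorithms. Preprint, 2025.

Mahabadi, S., Razenshteyn, I., Woodruff, D., and Zhou, S. Non-adaptive adaptive sampling on turnstile streams. *STOC*, 2020.

Mazumder, R., Hastie, T., and Tibshirani, R. Spectral regularization algorithms for learning large incomplete matrices. *JMLR*, 2010.

McSherry, F. and Mironov, I. Differentially private recommender systems. *KDD*, 2009.

Mironov, I. Rényi differential privacy. *CSF*, 2017.

Montanaro, A. Quantum states cannot be transmitted efficiently classically. *Quantum*, 2019.

Shin, H., Kim, S., Shin, J., and Xiao, X. Privacy enhanced matrix factorization for recommendation with local differential privacy. *IEEE TKDE*, 2018.

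Srebro, N., Rennie, J., and Jaakkola, T. Maximum-margin matrix factorization. *NIPS*, 2004.

Steinke, T. and Ullman, J. Tight lower bounds for differentially private selection. *FOCS*, 2017.

Tang, E. A quantum-inspired classical algorithm for recommendation systems. *STOC*, 2019.

Tropp, J. An introduction to matrix concentration inequalities. *Foundations and Trends in Machine Learning*, 2015.

## A. Proofs of the Basic Lemmas

Auxiliary symbols are local to each appendix. We use the matrix Bernstein inequality (Tropp, 2015, Theorem 6.1.1). For independent centered symmetric $N\times N$ matrices with $\|S_j\|\le s$ and $\|\sum_j\mathbb ES_j^2\|\le v$, it states that

$$\mathbb E\Big\|\sum_jS_j\Big\|\le\sqrt{2v\ln(2N)}+\tfrac13s\ln(2N). \tag{4}$$

**Proof of Lemma 3.1.** Optimality says that $Y/\nu$ is a subgradient of the nuclear norm at $X^*$. Hence $\|Y\|\le\nu$ and $\langle Y,X^*\rangle=\nu\|X^*\|_*$, and at least $\operatorname{rank}X^*$ singular values of $Y$ equal $\nu$. The inequality $F(X^*)\le F(0)$ gives

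$$\|Y\|_F^2+2\nu\|X^*\|_*\le\|R\|_F^2.$$

This proves the bounds on the nuclear norm and the rank.

Next write $X^*=UV^T$, where $(U,V)$ minimizes (1) with $\lambda=1$ and $\mu=\nu^2$. Setting $u_i$ or $v_j$ to zero cannot decrease the objective, so

$$\sum_jc_{ij}(r_{ij}-x_{ij}^*)^2+\|u_i\|^2\le1,\qquad \sum_ic_{ij}(r_{ij}-x_{ij}^*)^2+\nu^2\|v_j\|^2\le\|r^j\|^2.$$

The remaining claims follow from $1/\chi\le c_{ij}\le1$ and $x_{ij}^*=\langle u_i,v_j\rangle$. ∎

**Proof of (2).** The cases $x=0$ and $y=0$ are immediate. For unit vectors, $\frac12\sum_j|x_j^2-y_j^2|\le\frac12\|x-y\|\|x+y\|$, which is the sine of their angle. For general vectors, $\|x\|$ times this sine is at most $\|x-y\|$. ∎

**Proof of Lemma 5.1.** Expanding $F(X^*)\le F(X)$ gives

$$\|X^*-X\|_C^2\le2\big(\langle Y,X^*\rangle-\nu\|X^*\|_*\big)+2\big(\nu\|X\|_*-\langle Y,X\rangle\big).$$

Now use $\langle Y,X^*\rangle\le\|Y\|\|X^*\|_*$ and $2\nu\|X^*\|_*\le\|R\|_F^2$. ∎

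**Proof of Lemma 5.2.** Let $(\lambda_a,u_a)$ and $(\lambda_b',v_b)$ be orthonormal eigenpairs of $A^TA$ and $G$. Then

$$\|Af(G)-Af(A^TA)\|_F^2=\sum_{a,b}\lambda_a\big(f(\lambda_a)-f(\lambda_b')\big)^2\langle u_a,v_b\rangle^2,$$

$$\|G-A^TA\|_F^2=\sum_{a,b}(\lambda_a-\lambda_b')^2\langle u_a,v_b\rangle^2.$$

Put $s=\sqrt{\max\{\lambda_a,\nu^2\}}$ and $s'=\sqrt{\max\{\lambda_b',\nu^2\}}$. The sums compare term by term, since

$$\sqrt{\lambda_a}\,|f(\lambda_a)-f(\lambda_b')|\le\frac{\nu|s-s'|}{s'}\le|s-s'|\le\frac{|\lambda_a-\lambda_b'|}{2\nu}.\qquad∎$$

## B. Proof of Theorem 5.3

Let $\eta$ be a small constant times $\alpha^2/\chi$.

### B.1. The Items Are Sampled Independently

The estimate $\hat\phi_j(\ell)$ depends only on column $j$ and fresh coins. We may therefore draw it in advance for every item, including items that never become candidates. W.h.p., every error in the sums of steps 2 and 3 is $\tilde O(\sqrt k/\epsilon)$. This is at most $n\tau/4$ when $n\ge n_0$.

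Condition on values of all the $\hat\phi_j(\ell)$ whose errors are at most $\tau$. This fixes every $\ell_j$ and leaves the law of the $L_j$ unchanged. The set $J^\circ=\{j\in[m]:\ell_j\le L_j\}$ then contains each item independently, with probability $\pi_j=2^{-\ell_j}$.

We claim that $J=J^\circ$ with probability $1-O(\eta)$. If $j\in J^\circ$, then $\phi_j(L_j)\ge\phi_j(\ell_j)\ge\tau$, so all its buckets pass the test. It remains to show that at most $w$ items pass.

The total mass $\Phi=\sum_j\phi_j(L_j)$ has mean at most $L+1$. Thus $\Phi\le(L+1)/\eta$ with probability at least $1-\eta$. In that case at most $8\Phi/\tau\le w$ items have mass above $\tau/8$. Any other item can pass in a given hash function only if it collides with mass at least $\tau/8$. This has probability at most $8\Phi/(w\tau)\le1/2$. Since $m2^{-t}\le\eta$, the claim follows.

From now on we run steps 4–6 with $J^\circ$. Let $P$ be diagonal, with $P_{jj}=\pi_j^{-1/2}$ on $J^\circ$ and zero elsewhere.

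### B.2. Dropping the Large Entries

Let $R^\circ$ keep the entries of $R$ for which $\ell_j<\infty$ and $2^{\ell_j}r_{ij}^2\le1$, with zeros elsewhere. Then $\tilde R=R^\circ P$. Write $X^\circ=X^*(R^\circ)$ and $Y^\circ=C\circ(R^\circ-X^\circ)$.

If $1\le\ell_j<\infty$, then $\phi_j(\ell_j)\le2\phi_j(\ell_j-1)\le6\tau$. Column $j$ therefore loses at most $6\tau n$ entries, and its squared norm in $R^\circ$ is at most $6\tau n\pi_j$. Lemma 3.1 gives

$$\|(y^\circ)^j\|^2\le6\tau n\pi_j,\qquad (x_{ij}^\circ)^2\le6\tau k\pi_j. \tag{5}$$

If $\ell_j=0$, nothing is dropped and $P_{jj}=1$. If $\ell_j=\infty$, column $j$ vanishes in $R^\circ$, $X^\circ$ and $Y^\circ$. In this last case $\phi_j(L)\le3\tau$, so at most $3\tau n$ dropped entries have $r_{ij}^2>2^{-L}$.

Consequently $C\circ(R-R^\circ)=Z_1+Z_2$, where $\|Z_2\|_F^2\le nm2^{-L}\le\tau n$, and $Z_1$ has at most $6\tau n$ nonzero entries per column. The rows of $Z_1$ have norm at most one. Cauchy–Schwarz gives

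$$\|Z_1^Tv\|^2\le6\tau n\sum_{i,j}(Z_1)_{ij}^2v_i^2\le6\tau n\|v\|^2.$$

Hence $\|Z_1+Z_2\|\le4\sqrt{\tau n}\le4\eta^2\nu$. Apply Lemma 5.1 to the data $R$ and the matrix $X^\circ$, whose residual is $Y^\circ+Z_1+Z_2$. Each of the two terms is at most $4\eta^2n$, so

$$\|X^*-X^\circ\|_F^2\le8\chi\eta^2n. \tag{6}$$

### B.3. Sampling Preserves the Optimum

Let $\tilde X=X^*(\tilde R)$. Apply Lemma 5.1 to the data $\tilde R$ and the matrix $X^\circ P$, whose residual is $Y^\circ P$.

Choose $X^\circ=UV^T$ with $\|U\|_F^2+\nu^2\|V\|_F^2=2\nu\|X^\circ\|_*$. The factorization $X^\circ P=U(PV)^T$ shows that $\mathbb E\|X^\circ P\|_*\le\|X^\circ\|_*$. Also,

$$\mathbb E\langle Y^\circ P,X^\circ P\rangle=\langle Y^\circ,X^\circ\rangle=\nu\|X^\circ\|_*.$$

So the second term of the lemma has nonpositive mean.

For the first term, write $Y^\circ(P^2-I)Y^{\circ T}$ as a sum over columns. By (5), inequality (4) applies with $s=6\tau n$ and $v=6\tau n\nu^2$. Using $(x-1)_+^2\le(x^2-1)_+$ for $x\ge0$, we get

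$$\mathbb E\big(\|Y^\circ P\|/\nu-1\big)_+^2=O(\sqrt{\tau k\Lambda}+\tau k\Lambda)=O(\eta^2).$$

Each $\|\tilde r_i\|^2$ is a sum of independent variables in $[0,1]$, with total mean at most one. Its second moment is at most two, so $\mathbb E\|\tilde R\|_F^4\le2n^2$. Cauchy–Schwarz now gives

$$\mathbb E\|\tilde X-X^\circ P\|_F^2=O(\chi\eta n). \tag{7}$$

### B.4. Convergence of the Noisy Iteration

Since $\|f(G)\|\le1$ and $\|I-C_i\|\le1-1/\chi$, induction gives $\|a_i\|\le\chi\|\tilde r_i\|$. A Chernoff bound gives $\max_i\|\tilde r_i\|^2=O(\Lambda)$ w.h.p., so the norm bound in step 5 holds. W.h.p., each Gram error $E$ then has $\|E\|_F=\tilde O(w/\epsilon)=\tilde O(k/\epsilon)$.

Without noise, step 5 is a proximal gradient step with fixed point $\tilde X$. It contracts Frobenius distances by the factor $1-1/\chi$. By Lemma 5.2, noise adds at most $\|E\|_F/(2\nu)$ per step. Also $\|\tilde X\|_F\le2\sqrt\chi\|\tilde R\|_F$, by comparing its objective value with that of zero. Therefore

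$$\|\hat X-\tilde X\|_F\le e^{-T/\chi}\|\tilde X\|_F+\tilde O\Big(\frac k{\epsilon\nu}\Big)\le2\eta\sqrt\chi\|\tilde R\|_F+\eta\sqrt n. \tag{8}$$

The last step uses $\nu\sqrt n=n/\sqrt k$ and $n\ge n_0$.

### B.5. The Output Distribution

Fix a user, omit her index, and put $z=Px^\circ$. Then $\mathbb Ez_j^2=(x_j^\circ)^2$. By (5), and since $6\tau k\le\eta^2$,

$$\operatorname{Var}\|z\|^2\le\eta^2\|x^\circ\|^2,\qquad\|z-x^\circ\|_\infty\le\eta.$$

In particular, $\mathbb E\big|\|z\|-\|x^\circ\|\big|\le\eta$. The identity

$$\|x^\circ\|^2(\mathbb E\mathcal D_z-\mathcal D_{x^\circ})=\mathbb E\big[(\|x^\circ\|^2-\|z\|^2)\mathcal D_z\big]$$

gives $\|x^\circ\|\mathrm{TV}(\mathbb E\mathcal D_z,\mathcal D_{x^\circ})\le\eta$. By (2) and the triangle inequality,

$$\|x^*\|\mathrm{TV}(\mathbb E\mathcal D_{\hat x},\mathcal D_{x^*})\le2\|x^*-x^\circ\|+\eta+\mathbb E\big[\|x^\circ\|\mathrm{TV}(\mathcal D_{\hat x},\mathcal D_z)\big].$$

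The last integrand is at most $\|\hat x-z\|+\big|\|z\|-\|x^\circ\|\big|$. It is also at most $2\sqrt\chi$, so the exceptional events contribute $O(\eta\sqrt\chi)$.

Average over users and apply (6)–(8). The result is $O(\sqrt{\chi\eta})$. Convexity of total variation removes the conditioning of B.1, which proves $\alpha$-accuracy.

Finally, $\|\hat x-x^*\|_\infty\le\|\hat x-z\|+\eta+\|x^\circ-x^*\|$. The same estimates and Markov's inequality prove the second assertion, after replacing $\alpha$ by $\alpha^2$ in the choice of $\eta$. ∎

## C. Proof of Theorem 5.4

Let $\eta$ be a small constant times $\alpha^{7/2}$. Put

$$A=RS,\quad E=G-A^TA,\quad\hat\Pi=A\bar f(G)A^T,\quad\hat X=\hat\Pi R.$$

The matrix $\hat X$ is used only in the analysis.

### C.1. Projection and Privatization Error

W.h.p., $\|a_i\|\le2$ for all $i$. Each entry of $\Delta=AA^T-RR^T$ has mean zero and variance at most $2/d$. With probability at least $1-\eta$, therefore, $\|\Delta\|_F=O(\eta^2n/\sqrt k)$. A net argument gives $\|E\|=\tilde O(\sqrt d/\epsilon)$ w.h.p. For $n\ge n_0$ this implies

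$$\|E\|\le\nu^2,\qquad\|E\|_F\le\eta\nu\sqrt n.$$

Condition on values of $S$ and $G$ with these properties. They are independent of the exponentials and the sketches.

Use $A^TA=G-E$ and $0\le\bar f\le\nu^{-2}$. These give

$$\|\hat\Pi\|=\|\bar f(G)^{1/2}(G-E)\bar f(G)^{1/2}\|\le2,\qquad\|A\bar f(G)\|^2\le2/\nu^2,$$

and $\|\hat\Pi\|_F^2\le2\operatorname{tr}\hat\Pi\le8k$. Similarly, $\Pi=f(AA^T)$ has $\|\Pi\|\le1$ and $\|\Pi\|_F^2\le4k$.

Lemma 5.2, applied to $R^T$, gives $\|\Pi R-X^*\|_F\le\|\Delta\|_F/(2\nu)=O(\eta\sqrt n)$. The same lemma shows that

$$(\hat\Pi-\Pi)A=A\big(f(G)-f(A^TA)\big)-A\bar f(G)E$$

has Frobenius norm at most $2\|E\|_F/\nu$. Substituting $RR^T=AA^T-\Delta$, we find

$$\|(\hat\Pi-\Pi)R\|_F^2\le\|(\hat\Pi-\Pi)A\|_F^2+\|\Delta\|_F\|(\hat\Pi-\Pi)^2\|_F=O(\eta^2n).$$

Hence

$$\|\hat X-X^*\|_F=O(\eta\sqrt n). \tag{9}$$

### C.2. Sensitivity and Clipping Error

Write $h=\sqrt k/\eta$. For a standard exponential $\xi$, we have $\Pr[r^2/\xi>u]\le r^2/u$. Integrating this bound, for $0<|r|\le1$, gives

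$$\mathbb E\min\{r^2/\xi,h^2\}\le r^2\big(1+\ln(h^2/r^2)\big),\qquad\mathbb E\big(|r|/\sqrt\xi-h\big)_+\le r^2/h. \tag{10}$$

By the first bound, $\sum_{s=1}^K\|z_{is}\|^2$ has mean $O(K\Lambda)$. It is a sum of independent terms in $[0,h^2]$, so w.h.p. it is $O((K+h^2)\Lambda)$. Together with Section 3.4, this verifies the norm bounds in step 3.

Let $E_s$ be the aggregation error in $G_s$. For $s\ge1$, define

$$b_{is}=\sum_{i'}\hat\Pi_{ii'}\big(r_{i'}/\sqrt{\xi_s}-z_{i's}\big).$$

Linearity gives

$$B_sa_i=H_s\big(\hat x_i/\sqrt{\xi_s}-b_{is}\big)+E_s\bar f(G)a_i.$$

The second bound in (10) controls the clipping error:

$$\frac1n\sum_i\mathbb E\|b_{is}\|_1\le\frac1{nh}\sum_{i,i'}|\hat\Pi_{ii'}|\le\frac{\|\hat\Pi\|_F}h=O(\eta). \tag{11}$$

Since $\|\bar f(G)a_i\|\le2k/n$, w.h.p. we also have

$$\|E_s\bar f(G)a_i\|_\infty=\tilde O\big(k\sqrt{k+K}/(n\epsilon)\big)\le\eta.$$

### C.3. Decoding

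Put $e_{is}=\|\mathrm{Dec}(B_sa_i)-x_i^*/\sqrt{\xi_s}\|_\infty$. We use two facts about a fixed nonzero vector $v$.

- The variable $\min_j\xi_{sj}/v_j^2$ is exponential with rate $\|v\|^2$. Hence $\mathbb E\|v/\sqrt{\xi_s}\|_\infty=\sqrt\pi\|v\|$.
- The event $\min_j\xi_{sj}\ge\eta/m$ has probability at least $1-\eta$. The expectation of $\|v/\sqrt{\xi_s}\|^2$ over this event is $O(\Lambda)\|v\|^2$.

Apply the first fact to $\hat x_i-x_i^*$ and the second to $\hat x_i$. Combine them with (3), (9) and (11). After excluding an event of probability $O(\eta)$ for each pair $(i,s)$, the average over users of $\mathbb Ee_{is}$ is $O(\eta)$.

The indices $\arg\max_j|x_{ij}^*|/\sqrt{\xi_{sj}}$, for $s\in[K]$, are independent draws from $\mathcal D_{x_i^*}$. We couple the output to this list. Let $T_1<T_2$ be the two smallest values of $\|x_i^*\|^2\xi_{sj}/(x_{ij}^*)^2$. Then $T_1$ is a standard exponential, and $T_2-T_1$ stochastically dominates one. With probability at least $1-\alpha/2$, we have $T_1\le4/\alpha$ and $T_2-T_1\ge\alpha/4$. These imply

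$$T_1^{-1/2}-T_2^{-1/2}\ge\alpha^{5/2}/128.$$

On this event, position $s$ can differ only if $e_{is}\ge\|x_i^*\|\alpha^{5/2}/256$. Since $\|x_i^*\|\le1$ for uniform weights, Markov's inequality gives

$$\frac1n\sum_i\|x_i^*\|\mathrm{err}_i\le\alpha/2+O(\eta\alpha^{-5/2})\le\alpha.$$

For $s=0$ there is no clipping, and the noise term is $\tilde O(k/(n\epsilon))\le\eta/\sqrt K$. By (3), w.h.p. every score vector $y_i$ satisfies $\|y_i-\hat x_i\|_\infty=O(\eta(1+\|\hat x_i\|)/\sqrt K)$. The score lost by choosing $I_i$ is at most

$$2K\|y_i-\hat x_i\|_\infty+2\sqrt K\|\hat x_i-x_i^*\|.$$

By (9), its average is $O(\eta\sqrt K)$. ∎

## D. Proof of Theorem 6.1

Here $o(1)$ denotes a quantity that tends to zero as $C_0\to\infty$, uniformly in the other parameters. We fix the constants of the constructions first, then $C_0$ and $\alpha_0$, and finally $c_0$. Items not mentioned in a construction have zero ratings.

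### D.1. Accuracy Forces a Correlation

Choose a constant $h\ge3$ such that $\mathbb E[Z^2\min\{Z^2,h\}]\ge2.9$ for a standard normal $Z$. Put $\psi(z)=\min\{z^2,h\}-2.8$. Then $|\psi|\le h$ and $\mathbb E[Z^2\psi(Z)]\ge0.1$.

Each construction has independent hidden vectors $g_1,\dots,g_Q\sim N(0,I_D)$, with $D\to\infty$ as $C_0\to\infty$. At least $n/4$ users are *probes*. A probe's record is determined by a random query $q$, which is independent of $g$ and of all other records.

The query also determines a set $O$ of $D$ items. For each $j\in O$ it determines an index $u_j\in[Q]$ and a unit vector $w_j$. The vector $Z=(\langle w_j,g_{u_j}\rangle)_{j\in O}$ will always be standard Gaussian. For a uniformly random probe $i$, we will verify that

$$\Pr\Big[\big\|x_i^*|_O-\omega Z/\sqrt D\big\|\le\frac\omega{200h}\Big]=1-o(1), \tag{12}$$

where $\omega\le1$ is bounded below by a positive constant. Put $a=\omega^2/(800\chi)$.

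Let $\hat\jmath$ be a uniformly random entry of the probe's list. We allow her to discard it, by a rule depending on her list and query, with overall probability at most $4a/h$. A discarded entry counts as lying outside $O$.

For a fixed probe, let $B$ consist of the public randomness and the message she would receive if her record were replaced by a fixed record. Let $\hat\jmath'$ be her output when she uses $B$ with her true record. Define the positive semidefinite matrices

$$M_u(B)=\mathbb E_q\sum_{j\in O:\,u_j=u}\Pr[\hat\jmath'=j\mid B,q]\,w_jw_j^T.$$

**Lemma D.1.** *If (12) holds, then for some probe,*

$$\sum_u\mathbb E\big[g_u^TM_ug_u-\operatorname{tr}M_u\big]\ge a. \tag{13}$$

*Proof.* Put $v=\omega Z/\sqrt D$. By the law of large numbers, with probability $1-o(1)$ we have $0.9\omega\le\|v\|\le2\omega$ and $\sum_jv_j^2\psi(Z_j)\ge0.09\omega^2$. On the event in (12), replacing $v$ by $x_i^*|_O$ changes this sum by at most $h\cdot\frac\omega{200h}\cdot5\omega$. On these events, $\omega/2\le\|x_i^*\|\le2\sqrt\chi$ and

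$$\sum_{j\in O}\mathcal D_{x_i^*}(j)\psi(Z_j)\ge0.015\,\omega^2/\chi.$$

By accuracy, the expectation of $\mathrm{err}_i$ over these events is at most $8\alpha_0/\omega$. For small $\alpha_0$ and large $C_0$, it follows that $\mathbb E[1_{\hat\jmath\in O}\psi(Z_{\hat\jmath})]\ge8a$ before discarding. After discarding it is at least $4a$. Fix a probe for which this last bound holds.

Apply DP conditionally on $g$ and all records and queries, and then average. This gives

$$4a\le e^\epsilon\,\mathbb E[1_{\hat\jmath'\in O}Z_{\hat\jmath'}^2]-2.8e^{-\epsilon}\Pr[\hat\jmath'\in O]+(h+3)\delta.$$

Since $\epsilon\le1/2$, we have $2.8e^{-\epsilon}\ge e^\epsilon$. Hence $\mathbb E[1_{\hat\jmath'\in O}(Z_{\hat\jmath'}^2-1)]\ge a$. The query is independent of $(g,B)$, so this expectation equals the left side of (13). ∎

### D.2. Communication and Privacy Limit the Correlation

**Lemma D.2.** *Assume (13), and let $L\ge1$.*

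*(a) If $\|M_u\|\le L/(QD)$ for all $u$ and $B$, then $b\ge a^2QD/(8L^2)$.*

*(b) Suppose $B$ depends on $g$ only through observations $\gamma g_u+\xi_{ul}$, for $u\in[Q]$ and $l\in[N]$, held by distinct users. Here $0<\gamma\le1$, and the $\xi_{ul}$ are independent standard Gaussian vectors. If $Q\le D$ and $\sum_u\|M_u\|\le L/D$ for all $B$, then*

$$a\le L\big(4N\epsilon/\sqrt D+2n\delta\big).$$

*Proof.* (a) Let $S=\sum_u(g_u^TM_ug_u-\operatorname{tr}M_u)$. If $g$ were independent of $B$, the Gaussian moment generating function would give

$$\ln\mathbb Ee^{sS}\le2s^2L^2/(QD)\qquad\text{for }0\le s\le QD/(4L).$$

The true joint law has mutual information $I(g;B)\le b$. The Donsker–Varadhan inequality therefore gives $a\le b/s+2sL^2/(QD)$. Take $s=aQD/(4L^2)$.

(b) The function $g\mapsto\mathbb E[M_u\mid g]$ is a Gaussian convolution of a bounded function. Its derivative in coordinate $j$ of $g_u$ is $\gamma\sum_l\mathbb E[(\xi_{ul})_jM_u\mid g]$. Gaussian integration by parts yields

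$$\mathbb E[g_u^TM_ug_u-\operatorname{tr}M_u]=\gamma\sum_l\mathbb E[\xi_{ul}^TM_u(B)g_u].$$

Fix $(u,l)$, and let $B'$ be obtained by resampling that user's noise. Put $S=\xi_{ul}^TM_u(B)g_u$ and $S'=\xi_{ul}^TM_u(B')g_u$. The vector $\xi_{ul}$ is independent of $(g,B')$, and this pair has the law of $(g,B)$. Hence $\mathbb ES'=0$ and $\mathbb E|S'|\le\mathbb E\|M_u(B)g_u\|$.

Both statistics are bounded in absolute value by $(L/D)\|\xi_{ul}\|\|g_u\|$, whose mean is at most $L$. Condition on $g$ and all noise vectors, and apply DP to the positive and negative parts. Since $e^\epsilon-1\le2\epsilon$,

$$\mathbb ES\le2\epsilon\,\mathbb E\|M_u(B)g_u\|+2\delta L.$$

Finally,

$$\sum_u\mathbb E\|M_ug_u\|\le\frac LD\,\mathbb E\max_u\|g_u\|\le\frac LD\big(\sqrt D+\sqrt{2\ln Q}\big)\le\frac{2L}{\sqrt D}.$$

Sum over $(u,l)$ and use $NQ\le n$. ∎

Parts 1 and 3 use one more observation. Their rows $R_0$ are independent given $g$, and their norms have bounded fourth moments. Each norm exceeds one with probability $e^{-\Omega(D)}$. We replace such rows by zero before running the protocol, which preserves DP. With unit weights and $\Sigma=\mathbb E[R_0^TR_0\mid g]$, we have $\mathbb E\|R_0^TR_0-\Sigma\|_F^2=O(n)$. Nonexpansiveness and Lemma 5.2 then give

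$$\mathbb E\|X^*-R_0f(\Sigma)\|_F^2=O\big(ne^{-\Omega(D)}+n/\nu^2\big)=o(n). \tag{14}$$

### D.3. Proof of Part 1

Take unit weights, and put

$$Q=D=\lfloor k/40\rfloor,\quad N=\lfloor n/(2D)\rfloor,\quad\beta^2=2\nu^2/N\in[1/20,1/5].$$

Use two blocks of $D$ items, the first of which is $O$. For each $(u,l)\in[D]\times[N]$, one user has the row

$$\beta\big(\sqrt2e_u,\ (\gamma g_u+\xi_{ul})/\sqrt D\big).$$

There are $ND$ probes, with rows $\beta(0,q)$ for uniform $q\in\{\pm D^{-1/2}\}^D$. All remaining rows are zero.

Let $\Gamma$ have rows $g_u^T/\sqrt D$. With probability $1-o(1)$, $\|\Gamma\|\le3$. Direct calculation gives

$$\Sigma=4\nu^2(I+\Delta),\qquad\Delta=\begin{pmatrix}0&\gamma\Gamma/\sqrt2\\ \gamma\Gamma^T/\sqrt2&\gamma^2\Gamma^T\Gamma/2\end{pmatrix}.$$

For small $\gamma$, therefore,

$$f(\Sigma)=I-\tfrac12(I+\Delta)^{-1/2}=\tfrac12I+\tfrac14\Delta+O(\gamma^2)$$

in operator norm. The first block of $f(\Sigma)\beta(0,q)$ is $\omega\Gamma q+O(\beta\gamma^2)$, where $\omega=\beta\gamma/(4\sqrt2)$. Take $\gamma$ to be a small constant. Then (14) proves (12), with $u_j=j$ and $w_j=q$.

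For fixed $B$, let $v_u$ be a top unit eigenvector of $M_u$. The probe outputs only one item, so

$$\sum_u\|M_u\|\le\mathbb E_q\max_u\langle v_u,q\rangle^2=O(\log D/D).$$

The last step is the maximal inequality for sub-Gaussian variables. Lemma D.2(b) applies with $L=O(\log D)$, and $Ln\delta=o(1)$. Thus $N=\Omega(\sqrt D/(\epsilon\log D))$. Since $n\ge ND$, part 1 follows.

### D.4. Proof of Part 2

Let $Q=D$ be a power of two in $(k/128,k/64]$, and put $\beta^2=D/k$. Use four blocks of $D$ items, called $\mathrm{In}$, $+$, $-$ and $O$. Let $\Gamma$ have columns $g_u/\sqrt D$, and replace it by zero on the event $\|\Gamma\|>3$. Let $H$ be an orthogonal Hadamard matrix. For a small constant $\gamma\le1/12$, set

$$W=\gamma\begin{pmatrix}6I&\Gamma^T&\Gamma^T&0\\ \Gamma&6I&0&H^T\\ \Gamma&0&6I&-H^T\\ 0&H&-H&6I\end{pmatrix}.$$

The off-diagonal part of the block matrix has norm at most $4\sqrt2<6$. Hence $0\preceq W\preceq12\gamma I\preceq I$.

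**Probes.** There are $n'=\lfloor n/2\rfloor$ probes, with queries $(u,\sigma)$ uniform in $[D]\times\{\pm1\}^D$. A probe's rating vector is $\beta e_u$ in the block $\mathrm{In}$. Her weights on the $j$th items of the blocks $+$ and $-$ are $(1,1/\chi)$ if $\sigma_j=1$, and $(1/\chi,1)$ otherwise. Her other weights are one.

Define $y_i=(C_i^{-1}+W)^{-1}r_i$. The inverse has norm at most one, and $u$ is independent of $\sigma$. Therefore $\Sigma_p=\mathbb E[y_iy_i^T\mid g]\preceq I/k$.

**Other users.** Put $\Sigma_o=(\nu^2I-n'\Sigma_p)/(n-n')$, so that $0\preceq\Sigma_o\preceq2I/k$. Each other user draws a uniform $l\in[4D]$ and sets $y_i=\sqrt{4D}\,\Sigma_o^{1/2}e_l$. She has unit weights and the ratings $r_i=(I+W)y_i$, whose norm is less than one.

**The optimum.** The matrix $X=YW$ has residual exactly $Y$. Given $g$, the rows of $Y$ are independent and have norm at most one, and $\mathbb E[Y^TY\mid g]=\nu^2I$. Part 1 gives $\nu^2=n/k=\Omega(\sqrt k/\log k)$. By (4), with probability $1-o(1)$,

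$$\|Y^TY-\nu^2I\|=o(\nu^2).$$

We also have $\|YW\|_*\le\|Y\|\operatorname{tr}W$, $\langle Y,YW\rangle=\operatorname{tr}(Y^TYW)$ and $\operatorname{tr}W\le k$. On the same event, Lemma 5.1 gives

$$\|X^*-YW\|_F^2=o(n).$$

For a probe, $C_ir_i=r_i$, and the Neumann series gives

$$Wy_i=Wr_i-WC_iWr_i+O(\beta\gamma^3).$$

The first term vanishes on $O$. When $\Gamma$ was not replaced, the second term equals

$$-\beta\gamma^2(1-1/\chi)\,H\,\mathrm{diag}(\sigma)\,g_u/\sqrt D$$

on $O$. Choose $\gamma$ small in terms of $\chi$. Then (12) holds with $\omega=\beta\gamma^2(1-1/\chi)$, $u_j=u$ and $w_j=-\mathrm{diag}(\sigma)H^Te_j$.

Each index $u$ is queried with probability $1/D$. For any unit vector $v$, therefore,

$$v^TM_uv\le\frac1D\,\mathbb E_\sigma\max_j\langle w_j,v\rangle^2=O(\log D/D^2).$$

Lemma D.2(a) gives $b=\Omega(D^2/\log^2D)$, which proves part 2.

### D.5. Proof of Part 3

Take unit weights, and put

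$$Q=\lfloor k/20\rfloor,\quad D=\max\{K,\lceil C_0\rceil\},\quad N=\lfloor n/(2Q)\rfloor,\quad\beta^2=\nu^2/N\in[1/20,1/5].$$

Group $u\in[Q]$ has its own anchor item and its own block $O_u$ of $D$ further items. On these coordinates, $N$ users have the rows $\beta(1,(g_u+\xi_{ul})/\sqrt D)$. There are $NQ$ probes. Each draws a uniform $q\in[Q]$ and gives the rating $\beta$ to the anchor of group $q$. Set $O=O_q$, $u_j=q$ and $w_j=e_j$. All other ratings are zero.

Put $\bar g=g_u/\sqrt D$. The block of $\Sigma$ for group $u$ is

$$\nu^2\begin{pmatrix}2&\bar g^T\\ \bar g&\bar g\bar g^T+I/D\end{pmatrix}.$$

The anchor and $\bar g$ span an invariant plane. On this plane, $\Sigma/\nu^2$ converges in probability to $\left(\begin{smallmatrix}2&1\\1&1\end{smallmatrix}\right)$. Exactly one eigenvalue of this limit exceeds one, and its eigenvector has two positive entries. By (14), with probability $1-o(1)$, a random probe's row $x_i^*$ is within $o(1)$ of

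$$\bar x=(\omega',\ \omega g_q/\sqrt D),$$

where $\omega$ and $\omega'$ are fixed positive multiples of $\beta$. This proves (12).

Let the probe discard all occurrences of an item of $O$ after its first $h'$ occurrences, where $h'$ is a large constant. If item $j$ appears $N_j$ times, the number of discarded entries is

$$\sum_{j\in O}(N_j-h')_+\le\frac1{h'}\sum_{j\in O}N_j(N_j-1).$$

With probability $1-o(1)$, $\sum_{j\in O}\mathcal D_{\bar x}(j)^2\le\|g_q\|_4^4/\|g_q\|^4\le4/D$. For $K$ independent draws from $\mathcal D_{\bar x}$, the expected discarded fraction is then at most $4K/(Dh')\le4/h'$.

Changing one list entry changes the number of discarded entries by at most one. By (2) and accuracy, the probe's actual discard probability is at most $4/h'+O(\alpha_0/\omega)+o(1)$. For suitable constants this is below $4a/h$, as Lemma D.1 requires.

Each $M_u$ is now diagonal, with entries at most $h'/(QK)$. Lemma D.2(a) applies with $L=h'D/K\le h'(C_0+1)$ and gives $b=\Omega(kK)$.

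If $K\ge k$, then $D=K\ge Q$. Lemma D.2(b) applies with $L=h'$ and gives $N=\Omega(\sqrt K/\epsilon)$. Hence $n=\Omega(k\sqrt K/\epsilon)$. ∎
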